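# Posterior Contraction and Cluster Growth in Mixtures Driven by Tempered Power-Law Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study mixture models driven by a homogeneous normalized random measure with independent increments (NRMI) whose Lévy density is of order $s^{-1-\sigma}$ at the origin and decays exponentially at infinity. The normalized inverse-Gaussian and generalized Gamma priors are of this type. For fixed smooth kernels, we show that the prior acts on the likelihood as an explicit convex penalty. In a well-specified model, the penalty yields an upper bound on the posterior contraction rate and, outside the nearly parametric regime, a lower bound. For a unit-variance normal kernel and a normal base measure, we find the exact exponents of the Hellinger rate and of the number of clusters at every compactly supported true mixing distribution. The rate is always polynomially slower than the nearly parametric rate of Dirichlet mixtures. For the same kernel, a compactly supported base measure and a finite true mixture, we obtain sharp limits: the posterior has a deterministic bias of order $n^{-1/(2+\sigma)}$ that dominates its spread, and the number of clusters is asymptotic to a constant times $n^{2\sigma/(2+\sigma)}$.

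*Key words:* Bayesian Nonparametrics, concentration function, mixture model, normalized random measure, number of clusters, posterior contraction rate

## 1. Introduction

Normalized random measures with independent increments (NRMIs) were introduced by Regazzini *et al.* (2003) as alternatives to the Dirichlet process. James *et al.* (2009) made the whole class usable by describing its posterior distributions through one latent variable. The main application is to mixture models, where the normalized inverse-Gaussian (N-IG) and generalized Gamma priors are recommended for their flexible clustering (Lijoi *et al.*, 2005, 2007). To choose between these priors and the Dirichlet process, one needs to know what they do with a large sample. How accurately is the density recovered, and how many clusters does the posterior use?

Dirichlet mixtures of normals contract at a nearly parametric rate when the true mixing distribution has compact support (Ghosal & van der Vaart, 2001). Their number of clusters grows logarithmically when the truth is a finite mixture (Ascolani, 2026). Less is known for other NRMIs. Inconsistency for the number of components is established for broad classes of priors by Miller & Harrison (2014) and Alamichel *et al.* (2022). Scricciolo (2014) gives nearly minimax upper bounds in $L^p$ for Pitman–Yor and N-IG mixtures with a random bandwidth. For data observed without a kernel, see Zhang & Hu (2022) and Catalano & Lavenant (2023). We know of no exact contraction rate, and no exact posterior growth rate for the number of clusters, in a generalized Gamma mixture.

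Here we derive both from one principle. Let the Lévy density be of order $s^{-1-\sigma}$ at zero and decay exponentially at infinity, and let $H$ be the base measure. For fixed smooth kernels, the prior acts as the penalty

$$J(P)=\theta\Big\{\int\Big(\frac{\mathrm dP}{\mathrm dH}\Big)^{-\sigma/(1-\sigma)}\mathrm dH\Big\}^{1-\sigma}$$

on the mixing distribution $P$. The penalty is large when $P$ puts little mass where $H$ puts some, and this has strong consequences.

Take, for instance, the N-IG prior, a unit-variance normal kernel and a normal base measure with variance $\tau^2\le2$. At *every* compactly supported true mixing distribution, the posterior lies at Hellinger distance $n^{-2/5+o(1)}$ from the truth and uses $n^{2/5+o(1)}$ clusters. For $\tau^2>2$ the exponent $2/5$ decreases, and it tends to $1/3$ as the base measure becomes vague.

Several ideas are borrowed. Describing rates by a concentration function follows the theory of Gaussian priors (van der Vaart & van Zanten, 2008; Castillo, 2008). The penalty comes from the Cramér rate function of a process with independent increments (Lynch & Sethuraman, 1987), and proposition 1 is a Chernoff bound for convex sets (cf. Csiszár, 1984). The main technical step is a matching lower bound that is uniform in $P$. It combines moment matching, as in Ghosal & van der Vaart (2001), with a tilt built from an Auerbach basis, a device familiar from subspace sampling (Dasgupta *et al.*, 2009).

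### 1.1. Preliminaries

Let $H$ be a non-atomic probability measure on a Polish space $\mathbb X$. Let $\tilde\mu$ be a completely random measure with intensity $\rho(s)\,\mathrm ds\,H(\mathrm dx)$, where $\rho$ is a Lévy density of infinite mass. Set

$$T=\tilde\mu(\mathbb X),\qquad \tilde P=\tilde\mu/T,\qquad \psi(u)=\int_0^\infty(1-\mathrm e^{-us})\rho(s)\,\mathrm ds .$$

We write $\mu(g)=\int g\,\mathrm d\mu$. Our assumption on the prior is the following.

**(A)** The density $\rho$ is positive and continuous. For some $\theta>0$ and $\sigma\in(0,1)$,

$$\rho(s)\sim\frac{\theta\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}\quad(s\to0),\qquad \log\rho(s)\sim-s\quad(s\to\infty).$$

Any other positive exponential rate reduces to 1 by rescaling $\tilde\mu$, which leaves $\tilde P$ unchanged. Under (A), $\psi$ is finite on $(-1,\infty)$ and, as $u\to\infty$,

$$\psi(u)\sim\theta u^\sigma,\qquad \psi'(u)\sim\theta\sigma u^{\sigma-1},\qquad -\psi''(u)\sim\theta\sigma(1-\sigma)u^{\sigma-2}.\tag{1}$$

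The generalized Gamma prior has $\psi(u)=\theta\{(1+u)^\sigma-1\}$, and $\sigma=1/2$ gives the N-IG prior.

Let $X_1,\dots,X_n$ be a sample from $\tilde P$, with $K_n$ distinct values $Y_j$ of multiplicities $n_j$. Put $U_n=\Gamma_n/T$, where $\Gamma_n$ is Gamma$(n,1)$ and independent of everything else. We use two results of James *et al.* (2009, theorem 1 and propositions 1 and 3). First, the partition, the distinct values and $U_n$ have joint law

$$\frac{u^{n-1}\mathrm e^{-\psi(u)}}{\Gamma(n)}\,\mathrm du\prod_{j=1}^{K_n}\kappa_{n_j}(u)H(\mathrm dY_j),\qquad \kappa_m(u)=\int_0^\infty s^m\mathrm e^{-us}\rho(s)\,\mathrm ds.\tag{2}$$

Second, given the sample and $U_n=u$, the measure $\tilde\mu$ is the sum of a completely random measure with intensity $\mathrm e^{-us}\rho(s)\,\mathrm ds\,H(\mathrm dx)$ and independent jumps at the $Y_j$.

### 1.2. NRMI mixtures

Let $f(w\mid x)$ be a probability kernel, with densities relative to a $\sigma$-finite measure on a Polish space $\mathbb W$. Write $f_\mu=\int f(\cdot\mid x)\mu(\mathrm dx)$ and $\tilde f=f_{\tilde P}$. In the mixture model, $W_i$ is drawn from $f(\cdot\mid X_i)$, so $K_n$ is the number of clusters.

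We study the posterior when $W_1,W_2,\dots$ are i.i.d. from $f_0=f_{P_0}$, for a probability measure $P_0$ on $\mathbb X$. A statement holds *a posteriori* if its posterior probability tends to 1 in probability. Convergence a posteriori is understood accordingly. Set

$$k_w(x)=\frac{f(w\mid x)}{f_0(w)},\qquad \ell_n(P)=\sum_{i=1}^n\log P(k_{W_i}),\qquad Z_n=\mathbb E\big[\mathrm e^{\ell_n(\tilde P)}\big].$$

The expectation is over the prior, so $Z_n$ is the marginal likelihood relative to $f_0$. The Hellinger distance is given by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

The smoothness assumption on the kernel is as follows. For a constant $b\ge2$, put

$$D_n=(\log n)^b,\qquad L_n=D_n^5,\qquad \gamma_n=n^{-\log n}.$$

**(B)** There are sets $\mathbb W_n\subset\{f_0>0\}$ with $n\int_{\mathbb W_n^c}f_0\to0$ such that the following hold for large $n$.

1. There is a linear space $\mathcal V_n$ of bounded measurable functions on $\mathbb X$, containing the constants and of dimension at most $D_n$, with the following property. For each $w\in\mathbb W_n$, we have $k_w\le\mathrm e^{D_n}$ and $\|k_w-\bar k_w\|_\infty\le\gamma_n$ for some $\bar k_w\in\mathcal V_n$.
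2. For each $x\in\mathbb X$ there is a set $B(x)$ with $H(B(x))\ge\mathrm e^{-D_n}$ such that $k_w(y)\ge k_w(x)-\gamma_n$ for all $y\in B(x)$ and $w\in\mathbb W_n$.

Assumption (B) is verified in the Appendix for two examples.

*Example 1.* Here $\mathbb X=\mathbb W=\mathbb R^d$, the kernel is $\mathrm N(x,I_d)$, $H=\mathrm N(m_0,\tau^2I_d)$, and $P_0$ has compact support.

*Example 2.* The kernel is an exponential family $\exp\{x\cdot S(w)-A(x)\}$. The set $\mathbb X$ is compact and convex, has non-empty interior, and lies in the interior of the natural parameter space. The measure $H$ has a Lebesgue density bounded away from zero on $\mathbb X$, and $P_0$ is arbitrary.

### 1.3. Outline of the paper

Section 2 identifies the penalty and gives a variational formula for the marginal likelihood. Section 3 derives contraction rates and the number of clusters. Section 4 obtains sharp limits at finite mixtures, and section 5 contains concluding remarks. All proofs are in the Appendix.

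## 2. The penalty attached to an NRMI

For a finite measure $\mu$, let $\dot\mu$ be the density of its absolutely continuous part with respect to $H$. With $q=\sigma/(1-\sigma)$, define

$$J(\mu)=\theta\{H(\dot\mu^{-q})\}^{1-\sigma},\qquad I(\mu)=\mu(\mathbb X)+(1-\sigma)\theta\,H\big((\theta\sigma/\dot\mu)^q\big).$$

Both functionals are convex. For $J$, this holds because $\{H(\dot\mu^{-q})\}^{-1/q}$ is concave in $\mu$. Moreover, $J$ decreases when $\mu$ increases, and $J(c\mu)=c^{-\sigma}J(\mu)$. Hölder's inequality gives

$$J(\mu)\ge\theta\,H(g^\sigma)\,\mu(g)^{-\sigma}\qquad(g\ge0,\ H(g)>0).\tag{3}$$

In particular, $J(P)\ge\theta$ for every probability measure $P$. Direct substitution shows that, for $t>0$,

$$I(tP)=J(P)\,\omega\Big(\frac t{\sigma J(P)}\Big),\qquad \omega(y)=\sigma y+(1-\sigma)y^{-q},\tag{4}$$

with both sides infinite if $J(P)=\infty$. The function $\omega$ has its unique minimum at $\omega(1)=1$. Thus $J(P)$ is the least value of $I$ among measures that normalize to $P$.

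**Proposition 1**

*Assume (A). Let $g$ be a bounded measurable map from $\mathbb X$ into a separable Banach space, $O$ an open convex subset of that space, and $\mathcal T\subset(0,\infty)$ an open interval. Put $\mathcal S=\{(P,t):P(g)\in O,\ t\in\mathcal T\}$. For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and $\rho$, such that*

$$\mathbb P[(\tilde P,T)\in\mathcal S]\le C_\eta\exp\Big\{-(1-\eta)\inf_{\mathcal S}I(tP)\Big\}.\tag{5}$$

*If the functions $k_{W_i}$ are bounded, then also*

$$\mathbb E\big[\mathrm e^{\ell_n(\tilde P)};(\tilde P,T)\in\mathcal S\big]\le C_\eta\exp\Big[\sup_{\mathcal S}\{\ell_n(P)-(1-\eta)I(tP)\}\Big].\tag{6}$$

The next theorem shows that this bound is essentially attained by the marginal likelihood.

**Theorem 1**

*Assume (A) and (B), and let $\eta\in(0,1)$. For all large $n$ and all $W_1,\dots,W_n\in\mathbb W_n$,*

$$\sup_P\{\ell_n(P)-(1+\eta)J(P)\}-L_n\ \le\ \log Z_n\ \le\ \sup_P\{\ell_n(P)-(1-\eta)J(P)\}+\log C_\eta .$$

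No parameter of the prior grows with $n$ in this statement. Note also that $\tilde P$ is discrete, so $J(\tilde P)=\infty$. The penalty describes the combined effect of the small atoms as seen through the kernel.

## 3. Contraction rates and the number of clusters

### 3.1. The concentration function

Define

$$\Phi(\varepsilon)=\inf\{J(P):h(f_P,f_0)<\varepsilon\}.$$

Mixing $P_0$ with $H$ gives $\theta\le\Phi(\varepsilon)\le\theta(4/\varepsilon^2)^\sigma$ for $\varepsilon\le2$. As a function of $\varepsilon^2$, $\Phi$ is non-increasing and convex, hence continuous. The equation

$$\Phi(\varepsilon_n)=n\varepsilon_n^2\tag{7}$$

therefore has a unique solution, and $\varepsilon_n=O(n^{-1/(2+2\sigma)})$.

The number of clusters is linked to the marginal likelihood by an exact identity.

**Proposition 2**

*For $a>0$, let $Z_n^{(a)}$ be the marginal likelihood when $\rho$ is replaced by $a\rho$. Then*

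$$\mathbb E\big[a^{K_n}\mathrm e^{-(a-1)\psi(U_n)}\mid W_1,\dots,W_n\big]=Z_n^{(a)}/Z_n .$$

**Theorem 2**

*Assume (A) and (B). There is a constant $C$ such that, a posteriori,*

*(i) $h(\tilde f,f_0)\le C(\varepsilon_n+\sqrt{L_n/n})$.*

*If $n\varepsilon_n^2/L_n\to\infty$, then the following also hold a posteriori:*

*(ii) $h(\tilde f,f_0)\ge\delta_n$, for any sequence with $\Phi(\delta_n)\ge C\,\Phi(\varepsilon_n)$;*

*(iii) $C^{-1}\le\varepsilon_n^2U_n\le C$;*

*(iv) $K_n/(\theta U_n^\sigma)\to1$, provided that $n\varepsilon_n^{2+2\sigma}\to0$.*

If $J(P_0)<\infty$, then $\Phi$ is bounded and the rate is nearly parametric. Under the conditions of (iv), the number of clusters has the exact order $\varepsilon_n^{-2\sigma}$. Thus the deterministic equation (7) governs both estimation and clustering.

### 3.2. Normal kernel and normal base measure

**Theorem 3**

*Assume (A) and the setting of example 1. Put*

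$$\zeta=\sigma\max\Big\{\frac12,\ \frac{\sigma\tau^2}{1+\sigma\tau^2}\Big\}.$$

*For every compactly supported $P_0$, we have $\Phi(\varepsilon)=\varepsilon^{-2\zeta+o(1)}$ as $\varepsilon\to0$. A posteriori,*

$$\frac{\log h(\tilde f,f_0)}{\log n}\to-\frac1{2+2\zeta},\qquad \frac{\log K_n}{\log n}\to\frac\sigma{1+\zeta}.$$

*If $\sigma\tau^2\le1$, the first limit also holds with $h$ replaced by the $L^1$ distance.*

The exponents depend neither on $P_0$ nor on the dimension. The Hellinger rate is never better than $n^{-1/(2+\sigma)+o(1)}$. The number of clusters grows polynomially, but with a smaller exponent than the prior exponent $\sigma$. The two regimes resemble those in the detection of sparse normal mixtures (Donoho & Jin, 2004).

### 3.3. The role of the assumptions

The loss in theorem 3 comes from the two ends of $\rho$ together. The power law makes it costly to suppress the small jumps. The exponential tail makes it costly to outweigh them with large jumps. Removing the second cost restores the nearly parametric rate.

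**Proposition 3**

*Assume (B). In place of (A), suppose that $\rho(s)\ge cs^{-a}$ for all $s\ge1$ and some $c>0$, $a>1$. Then $h(\tilde f,f_0)\le2\sqrt{L_n/n}$ a posteriori.*

When the scale of a normal kernel is unknown and unrestricted, (B) need not hold. A lower bound is still available. It rests on the order $n^{1/(1+\sigma)}$ of the latent variable, which also underlies the merging rate of Catalano & Lavenant (2023).

**Proposition 4**

*Let $\tilde P$ be the generalized Gamma NRMI. Let the kernel be arbitrary, possibly depending on further parameters that are a priori independent of $\tilde\mu$. There is $c>0$ such that, for any sets $A_n$ with $n^{\sigma/(1+\sigma)}H(A_n)\to\infty$, the posterior probability of*

$$\tilde P(A_n)\ge c\,H(A_n)\,n^{-1/(1+\sigma)}$$

*tends to 1 uniformly in the data.*

*In particular, consider univariate location-scale normal mixtures with a fixed conjugate normal-inverse-Gamma base measure. If the true density $f_0$ has an exponential moment, then for some $C$, a posteriori,*

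$$h(\tilde f,f_0)\ge n^{-1/(2+2\sigma)}(\log n)^{-C}.$$

For the N-IG model in the numerical example of James *et al.* (2009), with the hyperparameters of the base measure held fixed, this bound is $n^{-1/3}$ up to logarithms.

## 4. Sharp limits at finite mixtures

*Example 2 (continued).* Take the kernel $\mathrm N(x,I_d)$. Write $\|\cdot\|$ for the norm of $L^2(f_0)$. For finite measures $\nu$ on $\mathbb X$, set

$$r_\nu=\frac{f_\nu}{f_0}-\nu(\mathbb X),\qquad V=\inf_\nu\Big\{\frac12\|r_\nu\|^2+J(\nu)\Big\}.\tag{8}$$

**Theorem 4**

*Assume (A) and the setting of example 2 with kernel $\mathrm N(x,I_d)$. Let $P_0$ have finite support or, more generally, be concentrated on the zero set of a non-zero polynomial.*

*Then $0<V<\infty$. Along every minimizing sequence in (8), $r_\nu$ converges in $L^2(f_0)$ to the same function $r^*$, and $\|r^*\|^2=2\sigma V/(2+\sigma)$. Moreover,*

*(i) $n^{-\sigma/(2+\sigma)}\log Z_n\to-V$ in probability;*

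*(ii) $n^{1/(2+\sigma)}(\tilde f/f_0-1)\to r^*$ in $L^2(f_0)$, a posteriori;*

*(iii) $n^{-2/(2+\sigma)}U_n\to\|r^*\|^{-2}$ and $n^{-2\sigma/(2+\sigma)}K_n\to\theta\|r^*\|^{-2\sigma}$, a posteriori.*

The limit in (ii) is deterministic and non-zero, so the posterior spread is negligible compared with the bias. If $g$ is bounded and $\int gr^*f_0\ne0$, an equal-tailed credible interval of fixed level for $\int g\tilde f$ therefore has frequentist coverage tending to zero.

Parts (ii) and (iii) also give a meaning to the latent variable. With $\chi^2=\int(\tilde f-f_0)^2/f_0$, a posteriori,

$$U_n\,\chi^2\to1,\qquad K_n\,(\chi^2)^\sigma\to\theta .$$

## 5. Concluding remarks

NRMIs are usually chosen for their small jumps, which determine the prior clustering. The results above show that the large jumps also matter. In example 1, the normalized stable prior attains a nearly parametric rate by proposition 3, whereas every exponential tempering of it loses a power of $n$ by theorem 3. A polynomial right tail for $\rho$ therefore keeps power-law clustering in the prior without this loss. These conclusions are asymptotic, and do not conflict with the finite-sample robustness reported by James *et al.* (2009).

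We have treated homogeneous priors, and theorems 2–4 concern well-specified models. For unrestricted scales we have proved only the lower bound in proposition 4. A matching upper bound there, and the fluctuations around the limits in theorem 4, are not established here.

## References

Alamichel, L., Bystrova, D., Arbel, J. & Kon Kam King, G. (2022). Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2**, 1281–1299.

Catalano, M. & Lavenant, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12**, 768–793.

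Dasgupta, A., Drineas, P., Harb, B., Kumar, R. & Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.* **38**, 2060–2078.

Donoho, D. & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Ghosal, S. & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

James, L. F., Lijoi, A. & Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.

Lijoi, A., Mena, R. H. & Prünster, I. (2005). Hierarchical mixture modelling with normalized inverse Gaussian priors. *J. Amer. Statist. Assoc.* **100**, 1278–1291.

Lijoi, A., Mena, R. H. & Prünster, I. (2007). Controlling the reinforcement in Bayesian nonparametric mixture models. *J. Roy. Statist. Soc. Ser. B* **69**, 715–740.

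Lynch, J. & Sethuraman, J. (1987). Large deviations for processes with independent increments. *Ann. Probab.* **15**, 610–627.

Miller, J. W. & Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15**, 3333–3370.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* **9**, 475–520.

van der Vaart, A. W. & van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–1463.

Wong, W. H. & Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

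Zhang, J. & Hu, Y. (2022). Large sample asymptotic analysis for normalized random measures with independent increments. arXiv:2207.03032.

## Appendix: Proofs

Constants $c$ and $C$ may change from line to line.

**Verification of (B).** In example 1, let $P_0$ be supported in $\{|x|\le R\}$ and take $\mathbb W_n=\{|w|\le\log n\}$. We have $f_0(w)\ge(2\pi)^{-d/2}\mathrm e^{-(|w|+R)^2/2}$. Write $k_w(x)=c_w\mathrm e^{w\cdot x-|x|^2/2}$. For large $n$ and $w\in\mathbb W_n$, each of $c_w$, $\|k_w\|_\infty$ and the Lipschitz constant of $k_w$ is at most $\mathrm e^{\log^2n}$.

Replace $\mathrm e^{w\cdot x}$ by its Taylor polynomial of degree $N-1$. Since $y^N/N!\le2^{-N}\mathrm e^{2y}$ for $y\ge0$, the error in $k_w$ is at most

$$c_w2^{-N}\mathrm e^{3|w||x|-|x|^2/2}\le c_w2^{-N}\mathrm e^{9|w|^2/2}.$$

This is below $\gamma_n$ for $N=\lceil10\log^2n\rceil$, which gives (B1) with $b=2d+1$.

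If $|x|>4\log n$, then $k_w(x)\le\gamma_n$ and we take $B(x)=\mathbb X$. Otherwise we take the ball of radius $\mathrm e^{-2\log^2n}$ about $x$, whose $H$-measure is at least $\mathrm e^{-C\log^2n}$. This gives (B2).

In example 2, $|S|$ has an exponential moment under $f_0$, so we may take $\mathbb W_n=\{|S(w)|\le\log^2n\}$. On this set, $k_w$ and its Lipschitz constant are at most $\mathrm e^{C\log^2n}$. Taylor expansion of $\mathrm e^{x\cdot S(w)}$ to a degree of order $\log^2n$ gives (B1). Balls of radius $\mathrm e^{-C\log^2n}$ give (B2). ∎

**Proof of proposition 1.** Put $\bar g=(g,1)$ and $\mathcal K=\{(y,t):t\in\mathcal T,\ y/t\in O\}$. This set is open and convex. We prove the bound for $\mathbb P[\tilde\mu(\bar g)\in\mathcal K]$ using only these two properties.

We may suppose that $\mu(\bar g)\in\mathcal K$ for some finite measure $\mu$. Adding a small multiple of $H$ to $\mu$ shows that

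$$a=(1-\eta)\inf\{I(\mu):\mu(\bar g)\in\mathcal K\}<\infty.$$

The open convex set $\mathcal K\times(-\infty,a)$ is disjoint from the convex set $\{(\mu(\bar g),r):r\in\mathbb R,\ r\ge(1-\eta)I(\mu)\}$. Separate them by the Hahn–Banach theorem. The coefficient of $r$ in the separating functional is non-zero, because the projections of the two sets intersect. Hence there are a bounded measurable function $z$ on $\mathbb X$ and a number $c$ such that

$$\mu(z)+(1-\eta)I(\mu)\ge c\ \text{ for all }\mu,\qquad \mu(z)\le c-a\ \text{ if }\mu(\bar g)\in\mathcal K .$$

Taking $\mu=H+m\delta_x$ and letting $m\to\infty$ shows that $\bar z=z+1-\eta\ge0$. Next take $\mu$ with density $\theta\sigma\{(\bar z+\delta)/(1-\eta)\}^{\sigma-1}$ and let $\delta\downarrow0$. This gives

$$c\le(1-\eta)^{1-\sigma}\theta H(\bar z^\sigma).$$

By (1), $\psi(u)\ge(1-\eta)^{1-\sigma}\theta(u+1-\eta)^\sigma-\log C_\eta$ for all $u\ge-(1-\eta)$. Markov's inequality now yields

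$$\mathbb P[\tilde\mu(\bar g)\in\mathcal K]\le\mathrm e^{c-a}\,\mathbb E\,\mathrm e^{-\tilde\mu(z)}=\mathrm e^{c-a-H(\psi\circ z)}\le C_\eta\mathrm e^{-a}.$$

This proves (5).

For (6), let $S_0$ be the supremum on the right. The condition $\ell_n(P)>l$ is an open convex constraint on the vector $(P(k_{W_i}))_{i\le n}$. On the part of $\mathcal S$ where it holds, $I(tP)\ge(l-S_0)/(1-\eta)$. By (5) with $\eta/2$, this part has prior probability at most

$$\min\Big[1,\ C_{\eta/2}\exp\Big\{-\frac{1-\eta/2}{1-\eta}(l-S_0)\Big\}\Big].$$

Multiply by $\mathrm e^l$, integrate over $l\in\mathbb R$, and enlarge $C_\eta$. ∎

**Proof of theorem 1.** The upper bound follows from (6) and (4).

For the lower bound, fix $P$ with $J=J(P)<\infty$. Replacing $P$ by $(1-1/n)P+P_0/n$ lowers $\ell_n$ by at most 2 and multiplies $J$ by at most $(1-1/n)^{-\sigma}$. We may thus assume that $P(k_{W_i})\ge1/n$ for all $i$. Set $\mu=\sigma JP$ and $D=\dim\mathcal V_n$.

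*Step 1: suppressing the small jumps.* Let

$$\mathcal E=\{\nu:\ \nu(g)\le(1+2\eta)\mu(g)\text{ for all non-negative }g\in\mathcal V_n\}.$$

We claim that, with $C$ depending only on $\eta$ and $\rho$,

$$\mathbb P[\tilde\mu\in\mathcal E]\ge\exp\{-(1-\sigma+3\eta)J-CD^4\}.\tag{9}$$

Apply Auerbach's lemma to the image of $\mathcal V_n$ in $L^1(\mu)$. It provides at most $D$ functions $g_l\in\mathcal V_n$ with $\mu(|g_l|)=1$, such that every $g\in\mathcal V_n$ equals $\sum c_lg_l$ $\mu$-a.e. with $|c_l|\le\mu(|g|)$. Since $J<\infty$, we have $\dot\mu>0$ $H$-a.e. These expansions therefore hold $H$-a.e. As $\mathcal V_n$ is finite-dimensional, almost surely they all hold $\tilde\mu$-a.e.

By (1), choose $u_0$ so that, for $u\ge u_0$,

$$\psi(u)\le(1+\eta)\theta u^\sigma,\qquad \Big|\frac{\psi'(u)}{\theta\sigma u^{\sigma-1}}-1\Big|\le\eta,\qquad -\psi''(u)\le\theta\sigma u^{\sigma-2}.$$

With $M=8D^3/\eta^2$, define

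$$z_0=(\theta\sigma/\dot\mu)^{1/(1-\sigma)},\qquad z=z_0+M\sum_l|g_l|+u_0,\qquad G=\theta H(z^\sigma).$$

Then $\theta\sigma z_0^{\sigma-1}=\dot\mu$ and $\theta H(z_0^\sigma)=J$. Concavity of $u^\sigma$ gives

$$G\le J+MD+\theta u_0^\sigma.\tag{10}$$

Let $\mathbb Q$ have density $\exp\{H(\psi\circ z)-\tilde\mu(z)\}$ with respect to $\mathbb P$. Under $\mathbb Q$, the measure $\tilde\mu$ is completely random with intensity $\mathrm e^{-z(x)s}\rho(s)\,\mathrm ds\,H(\mathrm dx)$. Its mean measure has density $\psi'\circ z\le(1+\eta)\dot\mu$, and

$$\operatorname{Var}_{\mathbb Q}\tilde\mu(g_l)\le H(g_l^2\dot\mu/z)\le1/M.$$

By Chebyshev's inequality, all the $\tilde\mu(g_l)$ are within $\eta/D$ of their means with $\mathbb Q$-probability at least $7/8$. On that event $\tilde\mu\in\mathcal E$.

Under $\mathbb Q$, the variable $\tilde\mu(z)$ has mean at least $(1-\eta)\sigma G$ and variance at most $G$. It is therefore at least $(1-\eta)\sigma G-\sqrt{8G}$ with probability at least $7/8$. Changing measure back gives

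$$\mathbb P[\tilde\mu\in\mathcal E]\ge\tfrac34\exp\{(1-\eta)\sigma G-\sqrt{8G}-(1+\eta)G\}.$$

Since $\sqrt{8G}\le\eta G+2/\eta$, (9) follows from (10).

*Step 2: adding finitely many atoms.* By (A), there is $c_0\in(0,1)$ with $\rho(s)\ge c_0\mathrm e^{-(1+\eta)s}$ for all $s$. Write $\tilde\mu=\tilde\mu_1+\tilde\mu_2$, where the summands are independent and $\tilde\mu_2$ has the finite intensity $c_0\mathrm e^{-(1+\eta)s}\,\mathrm ds\,H(\mathrm dx)$. The set $\mathcal E$ is decreasing, so (9) also holds for $\tilde\mu_1$.

Fix $\tilde\mu_1\in\mathcal E$ and put $t_1=(1+2\eta)\sigma J\ge\sigma\theta$. The functional $\Lambda=t_1P-\tilde\mu_1$ is non-negative on the non-negative elements of $\mathcal V_n$. If $\Lambda(1)=0$, it vanishes on $\mathcal V_n$. Otherwise $\Lambda(g)/\Lambda(1)\ge\inf g$ for all $g\in\mathcal V_n$, so $\Lambda/\Lambda(1)$ lies in the closed convex hull of the evaluation functionals.

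In either case, Carathéodory's theorem gives points $x_1,\dots,x_D$ and weights $m_l\ge0$ with

$$\sum_lm_l=\Lambda(1)\le t_1,\qquad \Big|\sum_lm_l\bar k_{W_i}(x_l)-\Lambda(\bar k_{W_i})\Big|\le\gamma_nt_1\quad(i\le n).$$

Split $\tilde\mu_2$ into $D$ i.i.d. parts. Require the $l$th part to consist of exactly one atom, with size in $[m_l,m_l+n^{-2}]$ and location in $B(x_l)$. This has probability at least

$$\mathrm e^{-1}\prod_{l=1}^D\frac{c_0\,n^{-2}\,\mathrm e^{-(1+\eta)(m_l+n^{-2})}\,\mathrm e^{-D_n}}D\ge\exp\{-(1+\eta)t_1-CD_n^2\}.$$

On this event, (B) gives, for large $n$,

$$T\le t_1(1+1/n),\qquad \tilde\mu(k_{W_i})\ge t_1\{P(k_{W_i})-4\gamma_n\}.$$

Hence $\ell_n(\tilde P)\ge\ell_n(P)-2$. Combining this with (9), we obtain

$$\log Z_n\ge\ell_n(P)-(1+8\eta)J-CD_n^4 .$$

All constants are independent of $P$ and of the data. Since $\eta$ is arbitrary and $D_n^4=o(L_n)$, the theorem follows. ∎

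**Proof of proposition 2.** Replacing $\rho$ by $a\rho$ multiplies (2) by $a^{K_n}\mathrm e^{-(a-1)\psi(u)}$. Multiply by $\prod_ik_{W_i}(X_i)$, integrate, and divide by $Z_n$. ∎

The next lemma is a bracketing bound of the type in Wong & Shen (1995). For $\alpha\in(0,1)$, put $d_\alpha(P)=\alpha^{-1}(1-\int f_P^\alpha f_0^{1-\alpha})$. Note that $d_{1/2}(P)=h^2(f_P,f_0)$.

**Lemma 1**

*Assume (B). For large $n$, the probability measures on $\mathbb X$ can be divided into at most $\mathrm e^{3D_n^2}$ classes, within each of which $|f_P-f_{P'}|\le3\gamma_nf_0$ on $\mathbb W_n$. For each $\alpha\in(0,1)$, with probability tending to 1,*

$$\ell_n(P)\le-nd_\alpha(P)+L_n\quad\text{for all }P.\tag{11}$$

*Proof.* Each $P$ defines a point in the unit ball of the dual of $(\mathcal V_n,\|\cdot\|_\infty)$. Cover this ball by at most $(3/\delta)^{D_n}\le\mathrm e^{3D_n^2}$ balls of radius $\delta=\gamma_n\mathrm e^{-D_n}/4$. Since $\|\bar k_w\|_\infty\le2\mathrm e^{D_n}$, the first claim follows.

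In each class choose $P'$ with $d_\alpha(P')$ within $1/n$ of its supremum over the class. For large $n$, the expectation of $\prod_i\{P'(k_{W_i})+3\gamma_n\}^\alpha$ under $f_0$ is at most

$$\{1-\alpha d_\alpha(P')+(3\gamma_n)^\alpha\}^n\le2\mathrm e^{-n\alpha d_\alpha(P')}.$$

By Markov's inequality and a union bound, with probability tending to 1 each of these products is at most $\exp\{-n\alpha d_\alpha(P')+4D_n^2\}$. With probability tending to 1, all the $W_i$ also lie in $\mathbb W_n$. Then $\ell_n(P)\le-nd_\alpha(P)+1+4D_n^2/\alpha$ for all $P$. ∎

**Proof of theorem 2.** Put $a_n=n\varepsilon_n^2$. Choose $P$ with $h(f_P,f_0)<\varepsilon_n$ and $J(P)\le2a_n$, and set $P'=(P+P_0)/2$. Then $h(f_{P'},f_0)\le\varepsilon_n$, $J(P')\le4a_n$ and $f_{P'}\ge f_0/2$.

For $y\ge1/2$, both $y-1-\log y$ and $\log^2y$ are at most $C(\sqrt y-1)^2$. Also $\int_{\{f_0=0\}}f_{P'}\le\varepsilon_n^2$. Hence $-\ell_n(P')$ has mean and variance at most $Ca_n$. By Chebyshev's inequality and theorem 1, with probability tending to 1,

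$$\log Z_n\ge-C_1(a_n+L_n).\tag{12}$$

We work on the event where the data lie in $\mathbb W_n$, (12) holds, and (11) holds with $\alpha=1/2$.

(i) The posterior probability of $h(\tilde f,f_0)>\delta$ is at most $\exp\{-n\delta^2+L_n+C_1(a_n+L_n)\}$. This gives the claim. From now on, $L_n=o(a_n)$.

(ii) Let $\varepsilon'<\varepsilon$. The open $L^1$-neighbourhood of radius $(\varepsilon-\varepsilon')^2$ of $\{f_P:h(f_P,f_0)\le\varepsilon'\}$ is convex. Every density in it is at Hellinger distance less than $\varepsilon$ from $f_0$. Apply (5) with $g(x)=f(\cdot\mid x)\in L^1$, and let $\varepsilon'\uparrow\varepsilon$. This gives

$$\mathbb P[h(\tilde f,f_0)<\varepsilon]\le C\mathrm e^{-\Phi(\varepsilon)/2}.$$

By (11) and (12), any posterior probability is at most $\mathrm e^{(C_1+1)a_n}$ times the corresponding prior probability, for large $n$. The claim follows.

(iii) Fix $M$ with $M^2>C_1+1$. If $h(f_P,f_0)\ge M\varepsilon_n$, then $\ell_n(P)\le L_n-M^2a_n$.

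Otherwise, the density generated by $(1-M^{-2})P_0+M^{-2}P$ is at distance less than $\varepsilon_n$ from $f_0$, by convexity of $h^2$. This implies $J(P)\ge M^{-2\sigma}a_n$. By (4), there is then a constant $M_1$ such that $I(tP)\ge2M^2a_n$ whenever $t<a_n/M_1$ or $t>M_1a_n$.

On each of these two intervals we therefore have $\ell_n(P)-I(tP)/2\le L_n-M^2a_n$ for all $P$. By (6) and (12), $a_n/M_1\le T\le M_1a_n$ a posteriori. Finally, $U_nT=\Gamma_n$ is independent of the data and $\Gamma_n/n\to1$ in probability.

(iv) By (11), $Z_n^{(a)}\le\mathrm e^{L_n}$ for every $a>0$. Apply proposition 2 with $a=\mathrm e^{\pm\eta}$, together with (12) and Markov's inequality. A posteriori,

$$\frac{1-\mathrm e^{-\eta}}\eta\,\psi(U_n)-\frac{Ca_n}\eta\le K_n\le\frac{\mathrm e^\eta-1}\eta\,\psi(U_n)+\frac{Ca_n}\eta.\tag{13}$$

By (iii) and (1), $a_n/\psi(U_n)\le Cn\varepsilon_n^{2+2\sigma}\to0$. Let $\eta\downarrow0$ and use (1) again. ∎

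**Proof of theorem 3.** Let $P_0$ be supported in $\{|x|\le R\}$.

*First lower bound on $\Phi$.* For an integer $k\ge1$, let $g(x)=\sin^{2k}(x_1/\sqrt k)$. This is a trigonometric polynomial with frequencies at most $2\sqrt k$, whose coefficients have absolute sum 1. Multiply the coefficient at frequency $\xi$ by $\mathrm e^{\xi^2/2}$. The result is a function $\hat g$ with

$$|\hat g|\le\mathrm e^{2k},\qquad \int\hat g(w)f(w\mid x)\,\mathrm dw=g(x).$$

Also $P_0(g)\le(R^2/k)^k$. Restricting to $\sqrt k\le x_1\le2\sqrt k$ gives $H(g^\sigma)\ge\mathrm e^{-Ck}$.

Fix $\delta>0$ and take $k=\lceil\delta\log(1/\varepsilon)\rceil$. For small $\varepsilon$ we have $P_0(g)\le\varepsilon$. Hence $\|f_P-f_0\|_1<2\varepsilon$ implies $P(g)\le3\varepsilon\mathrm e^{2k}$. Since $\delta$ is arbitrary, (3) gives

$$\inf\{J(P):\|f_P-f_0\|_1<2\varepsilon\}\ge\varepsilon^{-\sigma+o(1)}.\tag{14}$$

As $\|f-f_0\|_1\le2h(f,f_0)$, it follows that $\Phi(\varepsilon)\ge\varepsilon^{-\sigma+o(1)}$.

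*Second lower bound on $\Phi$.* Put $y=\log(1/\varepsilon^2)$ and $A=\{w:w_1>R+\sqrt{2y}\}$. Then $\int_Af_0\le\varepsilon^2$, so $h(f_P,f_0)<\varepsilon$ implies $\int_Af_P\le4\varepsilon^2$. For $p\in(0,1)$, let $B=\{x:x_1>p\sqrt{2y}\}$. Normal tail estimates give

$$\int_Af_P\ge P(B)\,\mathrm e^{-(1-p)^2y+o(y)},\qquad H(B)=\mathrm e^{-p^2y/\tau^2+o(y)}.$$

Applying (3) to the indicator of $B$, we obtain

$$\log\Phi(\varepsilon)\ge\{\sigma(2p-p^2)-p^2/\tau^2\}\,y+o(y).$$

At $p=\sigma\tau^2/(1+\sigma\tau^2)$, the coefficient of $y$ equals $\sigma p$. The two bounds together give $\Phi(\varepsilon)\ge\varepsilon^{-2\zeta+o(1)}$.

*Upper bound on $\Phi$.* Take $v>\sigma\tau^2$ and $Q=\mathrm N(m_0,vI_d)$. Then $J(Q)<\infty$, because $q/v<(1+q)/\tau^2$. For $P=(1-m)P_0+mQ$ with $m\in(0,1)$, we have $J(P)\le m^{-\sigma}J(Q)$. For $\alpha\in[1,2]$,

$$h^2(f_P,f_0)\le\int\min\Big\{|f_P-f_0|,\frac{(f_P-f_0)^2}{f_0}\Big\}\le m^\alpha\int|f_Q-f_0|^\alpha f_0^{1-\alpha}.$$

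The last integral is finite if $\alpha<1+1/v$. For such $\alpha$, we get $\Phi(\varepsilon)\le C\varepsilon^{-2\sigma/\alpha}$. Letting $v\downarrow\sigma\tau^2$ and $\alpha\uparrow\min\{2,1+1/(\sigma\tau^2)\}$ gives $\Phi(\varepsilon)\le\varepsilon^{-2\zeta+o(1)}$.

*Conclusion.* We now have $\varepsilon_n=n^{-1/(2+2\zeta)+o(1)}$. Since $0<\zeta<\sigma$, all parts of theorem 2 apply, with $\delta_n=\varepsilon_nn^{-\delta}$ for any $\delta>0$. This proves both limits.

Suppose $\sigma\tau^2\le1$, so that $2\zeta=\sigma$. By (5) and (14), the event $\|\tilde f-f_0\|_1<\delta_n$ has prior probability at most $C\exp\{-\delta_n^{-\sigma+o(1)}\}$. The exponent exceeds $n\varepsilon_n^2$ by a power of $n$, so (11) and (12) exclude this event a posteriori. The upper bound in $L^1$ follows from the Hellinger bound. ∎

**Proof of proposition 3.** We repeat step 2 of the proof of theorem 1, with $\tilde\mu_2$ of intensity $cs^{-a}\mathbb 1_{\{s\ge1\}}\,\mathrm ds\,H(\mathrm dx)$. For a suitable $C$, we have $\tilde\mu_1(\mathbb X)\le C$ with probability at least $1/2$.

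Choose $\sum_{l\le D}m_l\delta_{x_l}$ of total mass $n^2$ that matches $n^2P_0$ on each $\bar k_{W_i}$ to within $n^2\gamma_n$. With probability at least $\mathrm e^{-CD_n^2}$, the measure $\tilde\mu_2$ consists of $D$ atoms with sizes in $[m_l+1,m_l+2]$ and locations in $B(x_l)$. On both events,

$$T\le n^2+2D+C,\qquad \tilde\mu(k_{W_i})\ge n^2(1-4\gamma_n).$$

Hence $\ell_n(\tilde P)\ge-1$ there, and $\log Z_n\ge-L_n$ for large $n$. By (11), with probability tending to 1, the posterior probability of $h(\tilde f,f_0)>2\sqrt{L_n/n}$ is at most $\mathrm e^{-2L_n}$. ∎

**Proof of proposition 4.** Given $X_1,\dots,X_n$, the pair $(\tilde\mu,U_n)$ is independent of the data. It suffices to prove the first claim conditionally on the $X_i$, uniformly in their values.

By (2), the conditional density of $\log U_n$ at $\log u$ is proportional to $u^n(1+u)^{\sigma K_n-n}\mathrm e^{-\theta(1+u)^\sigma}$. Its logarithmic derivative with respect to $\log u$ is at least

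$$\frac n{1+u}-\theta\sigma(1+u)^\sigma.$$

Put $u_n=\{n/(2\theta\sigma)\}^{1/(1+\sigma)}$. For $1+u\le u_n$, this derivative is at least $n/(2u_n)$. Hence $U_n\ge(u_n-1)/2$ with conditional probability at least $1-2^{-n/(2u_n)}$, which tends to 1.

Given also $U_n=u$, the variable $\tilde\mu(A_n)$ dominates one with mean $H(A_n)\psi'(u)$ and squared coefficient of variation

$$\frac{1-\sigma}{\theta\sigma H(A_n)(1+u)^\sigma}.$$

This tends to zero uniformly over $u\ge(u_n-1)/2$. Thus $U_n\tilde\mu(A_n)\ge cH(A_n)n^{\sigma/(1+\sigma)}$ with conditional probability tending to 1. Since $\tilde P(A_n)=U_n\tilde\mu(A_n)/\Gamma_n$ and $\mathbb P[\Gamma_n\le2n]\to1$, the first claim follows.

For the second, let $A_n$ be the set of components with mean above $\log^2n$. Under $H$ the mean has a Student distribution, so $H(A_n)\ge(\log n)^{-C}$. The mass of $\tilde f$ above $\log^2n$ is at least $\tilde P(A_n)/2$, while that of $f_0$ is at most $C\mathrm e^{-c\log^2n}$. The Hellinger distance is at least the difference of the square roots of these two masses. ∎

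**Lemma 2**

*In the setting of theorem 4, for all probability measures $P$ and $P'$ on $\mathbb X$,*

$$\int|r_P-r_{P'}|^3f_0\le C\,\|f_P-f_{P'}\|_1^{5/2}.$$

*Proof.* Let $\varphi$ be the standard normal density, $R=\max_{\mathbb X}|x|$, and $|\cdot|_p$ the norm of $L^p(\varphi)$. Put

$$u(w)=\frac{f_P(w)-f_{P'}(w)}{\varphi(w)}=\int\mathrm e^{w\cdot x-|x|^2/2}(P-P')(\mathrm dx).$$

Its Hermite component $u_j$ of degree $j$ satisfies $|u_j|_2^2\le4R^{2j}/j!$. Gaussian hypercontractivity (Nelson, 1973) states that $|u|_4^2\le\sum_j3^j|u_j|_2^2$. By Hölder's inequality,

$$|u|_4^2\le|u|_2^{15/8}\Big(\sum_j3^{16j}|u_j|_2^2\Big)^{1/16}\le C|u|_2^{15/8}.$$

Combining this with $|u|_2\le|u|_1^{1/3}|u|_4^{2/3}$ gives $|u|_4\le C|u|_1^{5/6}$. Since $\varphi/f_0\le\mathrm e^{R|w|+R^2/2}$, Hölder's inequality also gives

$$\int|r_P-r_{P'}|^3f_0=\int|u|^3(\varphi/f_0)^2\varphi\le C|u|_4^3 .$$

Finally, $|u|_1=\|f_P-f_{P'}\|_1$. ∎

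**Proof of theorem 4.** Put $e_n=n^{-1/(2+\sigma)}$ and $a_n=ne_n^2=e_n^{-\sigma}$. Let $F(\nu)=\frac12\|r_\nu\|^2+J(\nu)$.

*Step 1: the variational problem.* Clearly $V\le F(H)<\infty$. Let $g$ be the square of a non-zero polynomial that vanishes $P_0$-a.e. There is a polynomial $\hat g$ with $\int\hat g(w)f(w\mid x)\,\mathrm dw=g(x)$. Since $P_0(g)=0$,

$$\nu(g)=\int\hat g\,r_\nu f_0\le\|\hat g\|\,\|r_\nu\|.$$

By (3), $J(\nu)\ge c\|r_\nu\|^{-\sigma}$, and so $V>0$.

By convexity of $J$ and the parallelogram law,

$$\tfrac18\|r_\nu-r_{\nu'}\|^2\le\tfrac12\{F(\nu)+F(\nu')\}-V.$$

Hence all minimizing sequences give the same limit $r^*$, and along them $J(\nu)\to J^*=V-\|r^*\|^2/2$. Rescaling such a sequence shows that $c^2\|r^*\|^2/2+c^{-\sigma}J^*$ is minimal at $c=1$. Therefore

$$\|r^*\|^2=\sigma J^*=\frac{2\sigma V}{2+\sigma}.$$

Define

$$\bar F(\nu,t)=\tfrac12\|r_\nu\|^2+J(\nu)\,\omega\Big(\frac t{\sigma J(\nu)}\Big)\ge F(\nu).$$

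If $\bar F(\nu,t)\to V$ along a sequence, then $r_\nu\to r^*$, $J(\nu)\to J^*$ and $t\to\sigma J^*=\|r^*\|^2$. Thus for each $\delta>0$ there is $c_\delta\in(0,1)$ such that

$$\bar F(\nu,t)\ge V+c_\delta\quad\text{if }\ \|r_\nu-r^*\|>\delta/2\ \text{ or }\ \big|t-\|r^*\|^2\big|>\delta.\tag{15}$$

*Step 2: lower bound on $Z_n$.* Fix $\nu$ with $F(\nu)<\infty$. For large $n$, put $P_n=\{1-e_n\nu(\mathbb X)\}P_0+e_n\nu$. Then $J(P_n)\le a_nJ(\nu)$ and

$$\ell_n(P_n)=\sum_{i=1}^n\log\{1+e_nr_\nu(W_i)\}.$$

The function $r_\nu$ is bounded below, centred and square integrable under $f_0$. By dominated convergence, $\ell_n(P_n)$ has mean $-a_n\{\|r_\nu\|^2/2+o(1)\}$. Its variance is $O(a_n)$. Apply theorem 1, and then let $\eta\downarrow0$ and $F(\nu)\downarrow V$. This gives

$$\log Z_n\ge-a_n\{V+o_p(1)\}.\tag{16}$$

*Step 3: a uniform upper bound.* Fix $\eta\in(0,1)$. For $r\ge-1$,

$$\big|(1+r)^\eta-1-\eta r+\tfrac12\eta(1-\eta)r^2\big|\le C|r|^3.$$

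By lemma 2 with $P'=P_0$, it follows that

$$d_\eta(P)\ge\tfrac12(1-\eta)\|r_P\|^2-C\,h(f_P,f_0)^{5/2}.$$

If $h^2(f_P,f_0)\le(V+1)e_n^2$, the last term is $o(e_n^2)$ and we use (11) with $\alpha=\eta$. Otherwise we use (11) with $\alpha=1/2$. For $\nu=P/e_n$ we have $r_P=e_nr_\nu$ and $J(P)=a_nJ(\nu)$. By (4), with probability tending to 1 and uniformly in $P$ and $t$,

$$\ell_n(P)-(1-\eta)I(tP)\le-(1-\eta)a_n\min\{\bar F(P/e_n,t/a_n),\,V+1\}+o(a_n).\tag{17}$$

Together with (6) and (16), this proves (i).

*Step 4: concentration.* Fix $\delta>0$, and choose $\eta$ with $(1-\eta)(V+c_\delta)>V$.

For the normal kernel, (B) holds with $\mathbb W_n=\{|w|\le\log^2n\}$, and every $f_P$ has mass at most $\gamma_n$ outside this set for large $n$. Each class in lemma 1 therefore has $L^1$-diameter at most $5\gamma_n$. By lemma 2, the functions $r_P$ from one class form a set of diameter $o(e_n)$ in $L^2(f_0)$.

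Consequently, the set $\{r_P:\|r_P/e_n-r^*\|>\delta\}$ can be covered by at most $\mathrm e^{3D_n^2}$ open balls of radius $\delta e_n/2$ centred in that set. Apply (6) to each ball, with $g(x)=f(\cdot\mid x)/f_0-1\in L^2(f_0)$. By (15)–(17), with probability tending to 1, every one of these balls has posterior probability at most $\mathrm e^{-ca_n}$. Since $D_n^2=o(a_n)$, summing proves (ii).

Apply the same bounds to the two intervals that make up $\{|T/a_n-\|r^*\|^2|>\delta\}$. This shows that $T/a_n\to\|r^*\|^2$ a posteriori. Since $U_n=\Gamma_n/T$, we obtain $e_n^2U_n\to\|r^*\|^{-2}$.

Finally, (13) holds with the present $a_n$, by proposition 2, (11) and (16). Here $\psi(U_n)$ is of order $e_n^{-2\sigma}=a_n^2$, so $K_n/\psi(U_n)\to1$ a posteriori. With (1), this proves (iii). ∎
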